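\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\tr}{tr}

\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\SP}{\mathbb S}
\newcommand{\GR}{\mathbb G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title{On the spherical convexity of quadratic functions\\ on arbitrary proper cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
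\maketitle

\begin{abstract}
We characterize the spherically convex quadratic forms on every proper cone, extending the results of Ferreira and N\'emeth for the positive orthant and the Lorentz cone. The main step is to show that the points where the spherical Hessian is positive semidefinite form, up to sign, a spherically convex set. Consequently, on a subdual cone it suffices to check one linear matrix inequality for each extreme ray. Nonconstant examples exist exactly on the cones contained in a Lorentz cone. We also find the exact radius of convexity around the minimizer, and extend the convexity theorem to Grassmann manifolds.
\end{abstract}

\section{Introduction}\label{sec:int}

This paper is concerned with deciding when a quadratic function $f(x)=\lng Ax,x\rng$ is convex along the great circle arcs of the set $\inte(\cK)\cap\SP$, where $\SP$ is the unit sphere of $\R^n$, $n\ge3$, and $\cK$ is a proper cone. The question was raised by Ferreira and N\'emeth \cite{FN}. They were led to it by existence theorems for complementarity problems and variational inequalities, whose hypotheses are verified by solving
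\begin{equation}\label{eq:gp}
\min\{\lng Ax,x\rng~:~x\in\cK\cap\SP\}.
\end{equation}
The sign of this minimum decides whether $A$ is copositive on $\cK$, and without the cone constraint the minimum is the smallest eigenvalue of $A$. When $f$ is spherically convex, every local solution of \eqref{eq:gp} is global.

Two cones were settled in \cite[Theorems~1 and~2]{FN}. On the positive orthant $f$ is spherically convex only if it is constant, and on the Lorentz cone exactly if $A=\diag(a,\lambda I_{n-1})$ with $a\le\lambda$. Later work dealt with spherical quasi-convexity \cite{FNX1,FNX2}, with the hyperbolic space \cite{FNZ}, and with non-homogeneous quadratic functions on the sphere \cite{BN}. For a general cone, the equivalent conditions in \cite[Propositions~3 and~4]{FN} and \cite[Theorems~2 and~3]{BN} are forms of the first or second derivative test, and have to be verified at every point of the cone. Bolton and N\'emeth \cite[Section~5]{BN} ask, in the non-homogeneous setting, for explicit conditions covering more general sets and matrices. The question also occurs in the analysis of eigenvalue algorithms. There, balls around the minimizer on which convexity holds were found by Huang and Pan \cite[Lemma~7]{HP} for the sphere, and by Alimisis and Vandereycken \cite[Appendix~A]{AV} for the Grassmann manifold.

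Our aim is to solve the problem of \cite{FN} for all proper cones. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, and suppose that they are not all equal. If $\lambda_1=\lambda_2$, then $f$ is spherically convex on no proper cone. If $\lambda_1<\lambda_2$, we write down a cone $\cK_A$ such that $f$ is spherically convex on $\inte(\cK)\cap\SP$ exactly when $\cK$ lies in $\cK_A$ or in $-\cK_A$, and we prove that \emph{$\cK_A$ is convex}. As far as we know, this fact is new. It leads to our main result, Theorem~\ref{th:main}: if a set $G$ of unit vectors generates $\cK$, then $f$ is spherically convex if and only if
\[
\lng g,g'\rng\ge0,\qquad (I-gg^T)\big(A-\lng Ag,g\rng I\big)(I-gg^T)\succeq0,\qquad\text{for all } g,g'\in G.
\]
For a cone given by finitely many rational generators this is a polynomial time test, whereas testing copositivity is co-NP-complete already on the orthant \cite{MK}. The test extends to a class of non-homogeneous functions, which answers a part of the question in \cite{BN}.

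We also show that a cone carries a nonconstant spherically convex quadratic function exactly when it is contained in a Lorentz cone. In particular, the conclusion of \cite{FN} for the orthant holds for every self-dual cone other than the Lorentz cones. The theorem of \cite{FN} on the Lorentz cone is extended to circular cones of any axis and aperture. Finally, we determine the largest open domain of geodesic convexity of the block Rayleigh quotient, and replace the sufficient radii of \cite{HP,AV} by the exact ones.

The material is arranged as follows. Section~\ref{sec:not} fixes the notation and collects some auxiliary facts. Section~\ref{sec:gen} contains the characterization for an arbitrary proper cone. In Section~\ref{sec:cones} we classify the cones that carry nonconstant examples, and treat superdual and polyhedral cones. Section~\ref{sec:circ} is devoted to circular cones and Section~\ref{sec:gr} to Grassmann manifolds. Two open questions are stated in Section~\ref{sec:fin}.

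\section{Notations and basic results}\label{sec:not}

In this section we set up the notation and prove two elementary lemmas. Throughout, $n\ge3$, the space $\R^n$ carries the canonical inner product $\lng\cdot,\cdot\rng$, and $\SP:=\{x\in\R^n:\|x\|=1\}$. The canonical unit vectors are $e^1,\dots,e^n$, the identity matrix is $I$, and $P_y:=I-yy^T$ for $y\in\SP$. A multiple of $I$ is called a {\it scalar matrix}, and $\succeq$ is the positive semidefinite order. We always assume that
\[
A=A^T\in\R^{n\times n},\qquad f(x):=\lng Ax,x\rng,\quad x\in\R^n.
\]
The eigenvalues of $A$ are $\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $v^1,\dots,v^n$, and we put $\hat y_i:=\lng y,v^i\rng$.

A cone $\cK\subset\R^n$ is {\it proper} if it is closed, convex, pointed and has interior points. Its {\it dual} is $\cK^*:=\{x:\lng x,y\rng\ge0~\forall\,y\in\cK\}$. The cone is {\it subdual}, {\it superdual} or {\it self-dual} if $\cK\subset\cK^*$, $\cK^*\subset\cK$ or $\cK=\cK^*$, respectively. A set $G\subset\SP$ {\it generates} $\cK$ if $\cK$ is the smallest closed convex cone containing $G$. For example, a proper cone is generated by the unit vectors of its extreme rays. If $G$ generates $\cK$, then $\cK$ is subdual exactly when $\lng g,g'\rng\ge0$ for all $g,g'\in G$.

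For $e\in\SP$ and $\theta\in(0,\pi/2)$, the {\it circular cone} with axis $e$ and angle $\theta$ is
\[
\cL(e,\theta):=\{x\in\R^n~:~\lng x,e\rng\ge\|x\|\cos\theta\}.
\]
The self-dual cone $\cL(e):=\cL(e,\pi/4)$ is the {\it Lorentz cone} with axis $e$. A unit vector of $\cL(e)$ has component at least $1/\sqrt2$ along $e$, and its component in $e^\perp$ has norm at most $1/\sqrt2$. Hence,
\begin{equation}\label{eq:lor}
y,z\in\cL(e)\cap\SP\quad\Longrightarrow\quad\lng y,z\rng\ge0,\ \text{ with equality only if } y+z=\sqrt2\,e.
\end{equation}

A subset of $\SP$ is {\it spherically convex} if it contains the minimal geodesic segments between its points. A function on such a set is {\it spherically convex} if it is convex along each of these segments, parametrized by arc length.

\begin{remark}\label{re:mid}
Suppose that a nonempty closed set $D\subset\cL(e)\cap\SP$ contains $(y+z)/\|y+z\|$ for all $y,z\in D$. By repeated bisection, $D$ contains the minimal geodesic segment from $y$ to $z$. Thus $\{ty:t\ge0,\ y\in D\}$ is a closed convex cone.
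\end{remark}

For a subspace $V\subset\R^n$ of dimension $k\in\{1,\dots,n-1\}$ define
\[
\alpha(V):=\max_{y\in V\cap\SP}f(y),\qquad\beta(V):=\min_{x\in V^\perp\cap\SP}f(x),\qquad\delta(V):=\beta(V)-\alpha(V).
\]
These functions are continuous in $V$, and the Courant--Fischer theorem gives
\begin{equation}\label{eq:cf}
\alpha(V)\ge\lambda_k,\qquad\lambda_1\le\beta(V)\le\lambda_{k+1}.
\end{equation}
For $y\in\SP$ we write $\beta(y):=\beta(\R y)$ and $\delta(y):=\delta(\R y)=\beta(y)-f(y)$. Then
\begin{equation}\label{eq:lmi}
\delta(y)\ge0\quad\Longleftrightarrow\quad P_y\big(A-f(y)I\big)P_y\succeq0.
\end{equation}

The next statement is the second derivative test; see \cite[Proposition~3]{FN} for $b=0$ and \cite[Proposition~2]{BN} in general. It holds because, for orthonormal $x,y$, the second derivative of $t\mapsto h(y\cos t+x\sin t)$ at $0$ is $2f(x)-2f(y)-\lng b,y\rng$.

\begin{proposition}\label{pr:test}
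Let $\cK\subset\R^n$ be a proper cone, $\cC=\inte(\cK)\cap\SP$ and $b\in\R^n$. The function $h(x)=f(x)+\lng b,x\rng$ is spherically convex on $\cC$ if and only if $2\delta(y)\ge\lng b,y\rng$ for all $y\in\cK\cap\SP$.
\end{proposition}

If $u,w$ are orthonormal and $\lng Au,w\rng=0$, then direct expansion shows that
\begin{equation}\label{eq:rot}
f(w\cos\theta-u\sin\theta)-f(u\cos\theta+w\sin\theta)=\big(f(w)-f(u)\big)\cos2\theta.
\end{equation}
The bound $\pi/4$ that we derive from this identity, here and in Section~\ref{sec:gr}, is familiar from the $\tan2\theta$ theorem of Davis and Kahan \cite{DK}.

\begin{lemma}\label{le:angle}
Let $\lambda_1<\lambda_2$ and $y=v^1\cos\theta+w\sin\theta$, where $w\in\SP$, $w\perp v^1$ and $\theta\in[0,\pi/2]$. If $\delta(y)\ge0$, then $\theta\le\pi/4$. If in addition $\theta=\pi/4$, then $w$ is an eigenvector of $A$.
\end{lemma}
\begin{proof}
The unit vector $x=w\cos\theta-v^1\sin\theta$ is orthogonal to $y$, so $f(x)\ge\beta(y)\ge f(y)$. Since $f(w)\ge\lambda_2>f(v^1)$, identity \eqref{eq:rot} gives $\cos2\theta\ge0$. If $\theta=\pi/4$, then $f(x)=f(y)$, so $x$ minimizes $f$ on $y^\perp\cap\SP$. Hence $Ax\in\spa\{x,y\}=\spa\{v^1,w\}$, and therefore $Aw\in\spa\{v^1,w\}$. As $Aw\perp v^1$, the vector $Aw$ is a multiple of $w$.
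\end{proof}

The second lemma is a form of the classical secular equation for a quadratic form restricted to a hyperplane; see \cite{Golub}. We use the conventions $0/0=0$ and $c/0=+\infty$ for $c>0$.

\begin{lemma}\label{le:sec}
Let $\lambda_1<\lambda_2$, $y\in\SP$ and $\mu\in[\lambda_1,\lambda_2]$. Then $\beta(y)\ge\mu$ if and only if
\begin{equation}\label{eq:sec}
\sum_{i=2}^n\frac{(\lambda_i-\lambda_1)\hat y_i^2}{\lambda_i-\mu}\le1.
\end{equation}
If $\lambda_1<\mu<\lambda_2$, this is also equivalent to $\lng(A-\mu I)^{-1}y,y\rng\le0$.
\end{lemma}
\begin{proof}
For $\mu=\lambda_1$ both conditions always hold, so let $\mu>\lambda_1$. Subtracting $\sum_{i\ge2}\hat y_i^2=1-\hat y_1^2$ from both sides turns \eqref{eq:sec} into
\begin{equation}\label{eq:sec2}
(\mu-\lambda_1)\sum_{i=2}^n\frac{\hat y_i^2}{\lambda_i-\mu}\le\hat y_1^2,
\end{equation}
which for $\mu<\lambda_2$ says that $\lng(A-\mu I)^{-1}y,y\rng\le0$. If $\hat y_1=0$, then \eqref{eq:sec2} fails and $\beta(y)=\lambda_1<\mu$. If $\hat y_1\ne0$, then $x\perp y$ means that $\hat x_1=-\sum_{i\ge2}\hat x_i\hat y_i/\hat y_1$. Thus $\beta(y)\ge\mu$ if and only if
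\[
(\mu-\lambda_1)\Big(\sum_{i=2}^n\hat x_i\hat y_i\Big)^2\le\hat y_1^2\sum_{i=2}^n(\lambda_i-\mu)\hat x_i^2,\qquad\text{for all }\hat x_2,\dots,\hat x_n\in\R.
\]
If $\lambda_i=\mu$ and $\hat y_i\ne0$ for some $i$, then both this inequality and \eqref{eq:sec2} fail. Otherwise they are equivalent, by the Cauchy--Schwarz inequality and its equality case.
\end{proof}

\section{Quadratic functions on general spherically convex sets}\label{sec:gen}

In this section we obtain the characterization for an arbitrary proper cone. It rests on the following midpoint property of $\alpha$ and $\beta$. Only $\dim V=1$ is needed for the sphere; the general case is used in Section~\ref{sec:gr}.

\begin{lemma}\label{le:mid}
Let $V\subset\R^n$ be a subspace with $0<\dim V<n$, let $T:V\to V^\perp$ be a linear map with operator norm $\|T\|<1$, and let $V_\pm:=\{y\pm Ty:y\in V\}$. If $\delta(V_+)\ge0$ and $\delta(V_-)\ge0$, then
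\[
2\alpha(V)\le\alpha(V_+)+\alpha(V_-),\qquad2\beta(V)\ge\beta(V_+)+\beta(V_-).
\]
In particular, $2\delta(V)\ge\delta(V_+)+\delta(V_-)\ge0$.
\end{lemma}
\begin{proof}
Take any $\mu_+\in[\alpha(V_+),\beta(V_+)]$ and $\mu_-\in[\alpha(V_-),\beta(V_-)]$. It suffices to show that
\begin{equation}\label{eq:mu}
\alpha(V)\le\frac{\mu_++\mu_-}2\le\beta(V),
\end{equation}
because we may then choose $\mu_\pm=\alpha(V_\pm)$ or $\mu_\pm=\beta(V_\pm)$. After adding a scalar matrix to $A$, we can assume that $\mu_++\mu_-=0$. Let $T^*:V^\perp\to V$ be the adjoint of $T$. For $y\in V$ and $x\in V^\perp$ we have $y\pm Ty\in V_\pm$ and $x\mp T^*x\in V_\pm^\perp$. Hence,
\[
f(y\pm Ty)\le\mu_\pm\big(\|y\|^2+\|Ty\|^2\big),\qquad f(x\mp T^*x)\ge\mu_\pm\big(\|x\|^2+\|T^*x\|^2\big).
\]
Adding each inequality over the two choices of sign, we obtain
\[
f(y)+f(Ty)\le0\le f(x)+f(T^*x),\qquad y\in V,\ x\in V^\perp.
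\]
Applying this also with $Ty$ in place of $x$, and with $T^*x$ in place of $y$, gives
\[
f(y)\le-f(Ty)\le f(T^*Ty),\qquad f(x)\ge-f(T^*x)\ge f(TT^*x).
\]
By iteration, $f(y)\le f((T^*T)^jy)$ and $f(x)\ge f((TT^*)^jx)$ for all $j\ge1$. Since $\|T\|<1$, letting $j\to\infty$ yields $f(y)\le0\le f(x)$, which is \eqref{eq:mu}.
\end{proof}

When $\lambda_1<\lambda_2$ we define
\begin{equation}\label{eq:KA}
\cC_A:=\Big\{y\in\SP~:~\hat y_1>0,\ \ f(y)\le\lambda_2,\ \ \sum_{i=2}^n\frac{(\lambda_i-\lambda_1)\hat y_i^2}{\lambda_i-f(y)}\le1\Big\}
\end{equation}
and $\cK_A:=\{ty:t\ge0,\ y\in\cC_A\}$. Replacing $v^1$ by $-v^1$ changes $\cK_A$ into $-\cK_A$.

\begin{proposition}\label{pr:KA}
If $\lambda_1<\lambda_2$, then the following statements hold:
\begin{itemize}
\item[(i)] $\{y\in\SP:\delta(y)\ge0\}=\cC_A\cup-\cC_A$, and $\cC_A$ is a closed subset of $\cL(v^1)\cap\SP$;
\item[(ii)] If $y^+,y^-\in\cC_A$ and $y=(y^++y^-)/\|y^++y^-\|$, then $\delta(y^+)+\delta(y^-)\le\|y^++y^-\|\,\delta(y)$;
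\item[(iii)] $\cK_A$ is a proper cone. In particular, it is convex.
\end{itemize}
\end{proposition}
\begin{proof}
By \eqref{eq:cf}, $\delta(y)\ge0$ implies $f(y)\le\lambda_2$. Hence Lemma~\ref{le:sec} with $\mu=f(y)$ shows that $\cC_A=\{y\in\SP:\hat y_1>0,\ \delta(y)\ge0\}$. By Lemma~\ref{le:angle}, $\delta(y)\ge0$ implies $|\hat y_1|\ge1/\sqrt2$. Since $\delta$ is even and continuous, item (i) follows.

To prove item (ii), note that $\lng y^+,y^-\rng\ge0$ by \eqref{eq:lor}. We can therefore write $y^\pm=y\cos s\pm x\sin s$, where $x\in\SP$, $x\perp y$ and $s\in[0,\pi/4]$. Then $\|y^++y^-\|=2\cos s$. Suppose first that $s<\pi/4$. Lemma~\ref{le:mid}, with $V=\R y$ and $Ty=x\tan s$, gives $\delta(y)\ge0$ and $\beta(y^+)+\beta(y^-)\le2\beta(y)$. Moreover,
\[
f(y^+)+f(y^-)=2f(y)+2\big(f(x)-f(y)\big)\sin^2s\ge2f(y)+2\delta(y)\sin^2s.
\]
Subtracting, we get $\delta(y^+)+\delta(y^-)\le2\delta(y)\cos^2s\le2\delta(y)\cos s$. Suppose now that $s=\pi/4$, that is, $y^+\perp y^-$. Then $\delta(y^\pm)\le f(y^\mp)-f(y^\pm)$, so $\delta(y^+)+\delta(y^-)\le0$. On the other hand, $y=v^1$ by \eqref{eq:lor}, and $\delta(v^1)=\lambda_2-\lambda_1>0$. This proves item (ii).

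The point $y$ in item (ii) satisfies $\hat y_1>0$ and $\delta(y)\ge0$, so $y\in\cC_A$. By Remark~\ref{re:mid}, $\cK_A$ is a closed convex cone. It is pointed because it lies in $\cL(v^1)$, and $v^1$ is an interior point because $\delta(v^1)>0$.
\end{proof}

\begin{theorem}\label{th:main}
Let $\cK\subset\R^n$ be a proper cone generated by $G\subset\SP$, let $\cC=\inte(\cK)\cap\SP$, and let $f(x)=\lng Ax,x\rng$, where $A=A^T$ is not a scalar matrix. The following statements are equivalent:
\begin{itemize}
\item[(i)] $f$ is spherically convex on $\cC$;
\item[(ii)] $\cK$ is subdual and $P_g\big(A-\lng Ag,g\rng I\big)P_g\succeq0$ for all $g\in G$;
\item[(iii)] $\lambda_1<\lambda_2$, and $\cK$ is contained in one of the proper cones $\cK_A$ and $-\cK_A$.
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition~\ref{pr:test} and \eqref{eq:lmi}, each of (i) and (ii) implies that $\delta(g)\ge0$ for all $g\in G$. If we had $\lambda_1=\lambda_2$, then \eqref{eq:cf} would give $f(g)\le\lambda_1$, and hence $Ag=\lambda_1g$, for all $g\in G$. Since $G$ spans $\R^n$, the matrix $A$ would be scalar. Thus each of the three statements implies $\lambda_1<\lambda_2$, and Proposition~\ref{pr:KA} applies.

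If (i) holds, then by Proposition~\ref{pr:test} the connected set $\cK\cap\SP$ lies in the union of the disjoint closed sets $\cC_A$ and $-\cC_A$. This gives (iii). If (iii) holds, then $\delta\ge0$ on $\cK\cap\SP$, and $\cK$ is subdual because it lies in a Lorentz cone. This gives (i) and (ii).

Finally, assume (ii). Then $G=G_+\cup G_-$, where $G_\pm:=G\cap(\pm\cC_A)$. Suppose that both parts are nonempty, and take any $g\in G_+$ and $g'\in G_-$. The vectors $g$ and $-g'$ belong to $\cL(v^1)$, while subduality gives $\lng g,-g'\rng\le0$. By \eqref{eq:lor}, $g-g'=\sqrt2\,v^1$. As $g$ and $g'$ were arbitrary, $G$ has just two elements, which is impossible because it spans $\R^n$ and $n\ge3$. Therefore $G\subset\cK_A$ or $G\subset-\cK_A$. Since $\cK_A$ is closed and convex, (iii) follows.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} shows that $\cK_A$ is, up to sign, the largest proper cone on which $f$ is spherically convex. It need not be a quadratic cone. For $A=\diag(0,1,2)$ we have $f(y)=1-(y_1^2-y_3^2)$ on $\SP$, and \eqref{eq:KA} becomes
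\[
\cC_A=\big\{y\in\SP~:~y_1>0,\ \ |y_2|\le\sqrt2\,(y_1^2-y_3^2)\big\}.
\]
This set has corners at $(1,0,\pm1)/\sqrt2$.
\end{remark}

Item (ii) of Proposition~\ref{pr:KA} also allows us to include a linear term.

\begin{theorem}\label{th:nonhom}
Let $\cK\subset\R^n$ be a subdual proper cone generated by $G\subset\SP$, let $\cC=\inte(\cK)\cap\SP$ and $h(x)=f(x)+\lng b,x\rng$. Assume that $b\in\cK^*$, or that $b\in\R^n$ is arbitrary and $f$ is spherically convex on $\cC$. Then $h$ is spherically convex on $\cC$ if and only if
\begin{equation}\label{eq:nonhom}
P_g\Big(2A-\big(2\lng Ag,g\rng+\lng b,g\rng\big)I\Big)P_g\succeq0,\qquad\text{for all }g\in G.
\end{equation}
\end{theorem}
\begin{proof}
Condition \eqref{eq:nonhom} says that $2\delta(g)\ge\lng b,g\rng$ on $G$. By Proposition~\ref{pr:test} it is necessary, and for sufficiency we must extend this inequality to $\cK\cap\SP$. If $A$ is scalar, then $\delta=0$ and the extension is immediate. Let $A$ be nonscalar. If $b\in\cK^*$, then $\delta\ge0$ on $G$, so $f$ is spherically convex on $\cC$ by Theorem~\ref{th:main}. Hence, under either assumption, $\lambda_1<\lambda_2$ and the sign of $v^1$ can be chosen so that $G\subset\cC_A$. The closed set $D:=\{y\in\cC_A:2\delta(y)\ge\lng b,y\rng\}$ contains $G$. If $y^+,y^-\in D$ and $y=(y^++y^-)/\|y^++y^-\|$, then Proposition~\ref{pr:KA} gives $y\in\cC_A$ and
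\[
2\delta(y)\ge\frac{2\delta(y^+)+2\delta(y^-)}{\|y^++y^-\|}\ge\lng b,y\rng.
\]
Thus $y\in D$, and Remark~\ref{re:mid} implies that $\cK\cap\SP\subset D$.
\end{proof}

\begin{remark}\label{re:fail}
Some assumption on $A$ or $b$ is needed in Theorem~\ref{th:nonhom}. Let $\cK$ be the nonnegative orthant, $u=e^1+\dots+e^n$, $A=uu^T$ and $b=-2u$. Then $\beta=0$ by \eqref{eq:cf}, so $2\delta(y)-\lng b,y\rng=2\lng u,y\rng(1-\lng u,y\rng)$. This expression vanishes at the generators $e^i$ and is negative at all other points of $\cK\cap\SP$.
\end{remark}

\section{Quadratic functions on superdual and polyhedral spherically convex sets}\label{sec:cones}

In this section we determine how many spherically convex quadratic functions a cone carries, and then specialize to superdual and polyhedral cones. For a proper cone $\cK$, let $\cQ(\cK)$ be the set of symmetric matrices $A$ for which $f$ is spherically convex on $\inte(\cK)\cap\SP$. It is a closed convex cone containing the scalar matrices, which correspond to the constant functions.

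The {\it circumradius} $r(\cK)\in(0,\pi/2)$ is the least $\theta$ such that $\cK\subset\cL(e,\theta)$ for some $e\in\SP$. The optimal $e$, called the {\it axis} of $\cK$, is unique: if $e\ne e'$ were both optimal, then $(e+e')/\|e+e'\|$ would give a smaller angle.

\begin{theorem}\label{th:cones}
For a proper cone $\cK\subset\R^n$ with axis $e$, the following statements hold:
\begin{itemize}
\item[(i)] If $r(\cK)>\pi/4$, then $\cQ(\cK)$ consists of the scalar matrices;
\item[(ii)] If $r(\cK)<\pi/4$, then $I-ee^T$ is an interior point of $\cQ(\cK)$ in the space of symmetric matrices;
\item[(iii)] If $r(\cK)=\pi/4$, then $I-ee^T\in\cQ(\cK)\subset\cW$, where $\cW$ is the space of symmetric matrices having $e$ and all elements of
\[
U:=\{u\in\SP~:~u\perp e,\ \ e+u\in\cK\}
\]
as eigenvectors. If $\cK$ is also polyhedral, then $\cQ(\cK)$ spans $\cW$.
\end{itemize}
In particular, $\cQ(\cK)$ contains a nonscalar matrix if and only if $\cK$ is contained in a Lorentz cone.
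\end{theorem}
\begin{proof}
Let $A\in\cQ(\cK)$ be nonscalar. By Theorem~\ref{th:main} and Proposition~\ref{pr:KA}, we have $\lambda_1<\lambda_2$ and $\cK\subset\cL(v^1)$ for a suitable sign of $v^1$. This proves item (i). If $r(\cK)=\pi/4$, then $v^1=e$ by the uniqueness of the axis, and Lemma~\ref{le:angle} shows that $A\in\cW$.

For the matrix $A_0:=I-ee^T$ and $y\in\SP$ we have $f(y)=1-\lng y,e\rng^2$ and $\beta(y)=1-\|P_ye\|^2=\lng y,e\rng^2$. Hence,
\begin{equation}\label{eq:A0}
\delta(y)=2\lng y,e\rng^2-1,
\end{equation}
which is at least $\cos(2r(\cK))$ on $\cK\cap\SP$. So $A_0\in\cQ(\cK)$ when $r(\cK)\le\pi/4$. Adding a symmetric matrix $B$ to $A_0$ changes $\delta$ by at most $2\|B\|$, and item (ii) follows.

It remains to treat the case where $r(\cK)=\pi/4$ and $\cK$ is generated by a finite set $G\subset\SP$. Let $A=A_0+B$, where $B\in\cW$ and $\|B\|\le1/4$. If $\|B\|$ is small enough, then $\delta(g)>0$ for all $g\in G$ with $\lng g,e\rng>1/\sqrt2$. Any other generator has the form $g=(e+u)/\sqrt2$ with $u\in U$. Then $g^\perp$ is the orthogonal sum of the line spanned by $x=(u-e)/\sqrt2$ and the $A$-invariant subspace $Z=\{e,u\}^\perp$. By \eqref{eq:rot}, $f(x)=f(g)\le3/4$, whereas $f\ge3/4$ on $Z\cap\SP$. Thus $\delta(g)=0$. Since $\cK\subset\cL(e)$ is subdual, Theorem~\ref{th:main} gives $A\in\cQ(\cK)$. Therefore $\cQ(\cK)$ contains a neighbourhood of $A_0$ in $\cW$.
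\end{proof}

\begin{corollary}\label{co:super}
Let $\cK\subset\R^n$ be a superdual proper cone. If $\cK$ is not a Lorentz cone, then $f$ is spherically convex on $\inte(\cK)\cap\SP$ if and only if $A$ is a scalar matrix.
\end{corollary}
\begin{proof}
If $\cK\subset\cL(e)$, then $\cL(e)=\cL(e)^*\subset\cK^*\subset\cK$, so $\cK=\cL(e)$. Now apply Theorem~\ref{th:cones}.
\end{proof}

\begin{remark}
The nonzero proper faces of a Lorentz cone are rays. Hence Corollary~\ref{co:super} applies to the orthant, where it is \cite[Theorem~1]{FN}. It also applies to every product of two or more self-dual cones of total dimension $n\ge3$, and to the positive semidefinite and copositive cones of order at least three, with the trace inner product. The standing assumption $n\ge3$ matters here, since the orthant of $\R^2$ is a Lorentz cone. For $\cK=\cL(e)$ we have $U=e^\perp\cap\SP$. Thus every nonscalar $A\in\cQ(\cK)$ is scalar on $e^\perp$ and has $v^1=\pm e$, and we recover \cite[Theorem~2]{FN}.
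\end{remark}

\begin{corollary}\label{co:poly}
Let $\cK\subset\R^n$ be a proper cone which is the conic hull of $m$ nonzero vectors. If $\cK$ is subdual, then $\cQ(\cK)$ is the solution set of $m$ linear matrix inequalities of order $n$. Otherwise $\cQ(\cK)$ consists of the scalar matrices. If the vectors and $A$ are rational, then $A\in\cQ(\cK)$ can be decided in polynomial time.
\end{corollary}
\begin{proof}
The matrices in item (ii) of Theorem~\ref{th:main} are linear in $A$ and vanish when $A$ is scalar. This gives the first two assertions. If $g=z/\|z\|$ with $z$ rational, then $P_g$ and $\lng Ag,g\rng$ are rational. Positive semidefiniteness of a rational matrix is decidable in polynomial time by symmetric Gaussian elimination, and subduality is decided by the signs of $m^2$ inner products.
\end{proof}

\section{Quadratic functions on circular spherically convex sets}\label{sec:circ}

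In this section we treat the cones $\cL(e,\theta)$. Their extreme rays form a family of dimension $n-2$, but the test can be reduced to a family with one parameter. No relation between $e$ and $A$ is assumed. We use the theorem of the alternative of Fan, Glicksberg and Hoffman \cite{FGH}: if finitely many real concave functions on a nonempty convex set are nowhere simultaneously positive, then some combination of them, with nonnegative coefficients not all zero, is nonpositive on that set.

\begin{theorem}\label{th:circ}
Let $\cC=\inte(\cL(e,\theta))\cap\SP$ and let $A$ be nonscalar. Then $f$ is spherically convex on $\cC$ if and only if $\lambda_1<\lambda_2$ and for every $\mu\in(\lambda_1,\lambda_2)$ there exist $\sigma,\tau\ge0$ such that
\begin{equation}\label{eq:circ}
ee^T+\sigma(A-\mu I)+\tau(A-\mu I)^{-1}\preceq(\cos^2\theta)I.
\end{equation}
\end{theorem}
\begin{proof}
By Theorem~\ref{th:main} we can assume that $\lambda_1<\lambda_2$. For $\mu\in(\lambda_1,\lambda_2)$ put
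\[
q_0(y):=\lng e,y\rng^2-\|y\|^2\cos^2\theta,\qquad q_1(y):=\lng(A-\mu I)y,y\rng,\qquad q_2(y):=\lng(A-\mu I)^{-1}y,y\rng.
\]
We claim that $f$ fails to be spherically convex on $\cC$ exactly when, for some such $\mu$, the system
\begin{equation}\label{eq:sys}
q_0(y)>0,\qquad q_1(y)>0,\qquad q_2(y)>0
\end{equation}
has a solution. Indeed, a suitable multiple $y$ of a solution belongs to $\cC$, and Lemma~\ref{le:sec} gives $\beta(y)<\mu<f(y)$. Thus $\delta(y)<0$. Conversely, if $f$ is not spherically convex, then $\{y\in\cC:\delta(y)<0\}$ is a nonempty open subset of $\SP$, so it contains a point $y$ with $\hat y_2\ne0$. The vector $\hat y_2v^1-\hat y_1v^2$ is orthogonal to $y$ and shows that $\beta(y)<\lambda_2$. Choose $\mu$ with $\beta(y)<\mu<\min\{f(y),\lambda_2\}$. Then $\mu\in(\lambda_1,\lambda_2)$, and $y$ solves \eqref{eq:sys} by Lemma~\ref{le:sec}. The claim is proved.

Now fix $\mu$. Inequality \eqref{eq:circ} says that $q_0+\sigma q_1+\tau q_2\le0$ on $\R^n$, and so it excludes \eqref{eq:sys}. For the converse, assume that \eqref{eq:sys} has no solution. Choose the signs of the $v^i$ so that $\lng e,v^i\rng\ge0$, and define
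\[
\varphi_j(p):=q_j\big(\sqrt{p_1}\,v^1+\dots+\sqrt{p_n}\,v^n\big),\qquad p_1,\dots,p_n\ge0,\quad j=0,1,2.
\]
The functions $\varphi_1$ and $\varphi_2$ are linear. The function $\varphi_0$ is concave, being a linear function plus a nonnegative combination of the functions $\sqrt{p_ip_l}$. Hence there are $\rho,\sigma,\tau\ge0$, not all zero, with $\rho\varphi_0+\sigma\varphi_1+\tau\varphi_2\le0$. Since $q_1(v^n)>0$ and $q_2(v^n)>0$, we have $\rho>0$, and we may take $\rho=1$. For any $y\in\R^n$ and $p_i=\hat y_i^2$ we have $q_0(y)\le\varphi_0(p)$, $q_1(y)=\varphi_1(p)$ and $q_2(y)=\varphi_2(p)$. Therefore \eqref{eq:circ} holds.
\end{proof}

When the axis is the minimizer of $f$, the parameters can be eliminated.

\begin{corollary}\label{co:radius}
Let $\lambda_1<\lambda_2$ and $\kappa:=(\lambda_n-\lambda_1)/(\lambda_2-\lambda_1)$. Then $f$ is spherically convex on $\inte(\cL(v^1,\theta))\cap\SP$ if and only if
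\begin{equation}\label{eq:radius}
\cos^2\theta\ge
\begin{cases}
\dfrac{(1+\kappa)^2}{8\kappa},&1\le\kappa\le3,\\[3mm]
1-\dfrac1\kappa,&\kappa\ge3.
\end{cases}
\end{equation}
\end{corollary}
\begin{proof}
After shifting and scaling $A$, we have $\lambda_1=0$, $\lambda_2=1$ and $\lambda_n=\kappa$. Put $c:=\cos^2\theta$ and $\psi(\mu):=\mu(1+\kappa-2\mu)/\kappa$. The right hand side of \eqref{eq:radius} is the maximum of $\psi$ on $[0,1]$, attained at $\min\{(1+\kappa)/4,1\}$. For $\mu\in(0,1)$ let $t_1:=1-\mu$, $t_2:=\kappa-\mu$ and $\ell(t):=\sigma t+\tau/t$. The matrices in \eqref{eq:circ} are diagonal in the basis $v^1,\dots,v^n$, and $\ell$ is convex on $(0,\infty)$. Hence \eqref{eq:circ} is equivalent to
\begin{equation}\label{eq:three}
\ell(\mu)\ge1-c,\qquad\ell(t_1)\le c,\qquad\ell(t_2)\le c.
\end{equation}
The function $\ell_0(t):=(t+t_1t_2/t)/(t_1+t_2)$ satisfies
\[
\ell_0(t_1)=\ell_0(t_2)=1,\qquad1+\ell_0(\mu)=\frac{(\mu+t_1)(\mu+t_2)}{\mu(t_1+t_2)}=\frac1{\psi(\mu)}.
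\]
Thus $\ell=c\ell_0$ satisfies \eqref{eq:three} whenever $c\ge\psi(\mu)$, which proves that \eqref{eq:radius} is sufficient.

Conversely, let $f$ be spherically convex. Take $\mu\in(0,1)$ with $1/2\le\mu\le\kappa/2$, that is, $t_1\le\mu\le t_2$, and let $\ell$ satisfy \eqref{eq:three}. The function $t(c\ell_0(t)-\ell(t))$ is affine in $t^2$ and nonnegative at $t_1$ and $t_2$, so it is nonnegative at $\mu$. Hence $1-c\le\ell(\mu)\le c\ell_0(\mu)$, which gives $c\ge\psi(\mu)$. We obtain \eqref{eq:radius} by taking $\mu=(1+\kappa)/4$ if $\kappa<3$, and by letting $\mu\to1$ if $\kappa\ge3$.
\end{proof}

\begin{remark}
For $\theta=\pi/4$, condition \eqref{eq:radius} holds only when $\kappa=1$, in agreement with \cite[Theorem~2]{FN}. The sufficient condition of \cite[Lemma~7]{HP}, as quoted in \cite[Appendix~A]{AV} and applied to $\lambda_nI-A$, reads $\sin^2\theta\le1/(1+\kappa)$. The exact radius given by \eqref{eq:radius} is strictly larger for every $\kappa>1$.
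\end{remark}

\section{Quadratic functions on the Grassmann manifold}\label{sec:gr}

In this section we extend the convexity of $\cK_A$ from lines to subspaces. Let $1\le k\le n-1$, and let $\GR_k$ be the manifold of $k$-dimensional subspaces of $\R^n$ with its usual metric. The counterpart of $f$ is the {\it block Rayleigh quotient} $F(V):=\tr(A\Pi_V)$, where $\Pi_V$ is the orthogonal projection onto $V$.

We recall some standard facts; see \cite{Wong,EAS}. The geodesics starting at $V$ are the curves
\begin{equation}\label{eq:geo}
\gamma(t)=\spa\{u^1(t),\dots,u^k(t)\},\qquad u^i(t):=u^i\cos(t\theta_i)+w^i\sin(t\theta_i).
\end{equation}
Here $u^1,\dots,u^k$ is an orthonormal basis of $V$ and $\theta_i\ge0$. The vectors $w^i\in V^\perp$ with $\theta_i>0$ are orthonormal, and the other $w^i$ are zero. The squared speed of $\gamma$ is $\sum_i\theta_i^2$. Every $W\in\GR_k$ equals $\gamma(1)$ for such a curve with all $\theta_i\le\pi/2$, and then the $\theta_i$ are the {\it principal angles} between $V$ and $W$. The largest one, $\Theta(V,W)$, is the Hausdorff distance between $V\cap\SP$ and $W\cap\SP$ in $\SP$. So it is a metric, and moreover $\Theta(V^\perp,W^\perp)=\Theta(V,W)$. If $\Theta(V,W)<\pi/2$, this curve is the unique minimal geodesic from $V$ to $W$. We call a set {\it geodesically convex} if any two of its points are joined by a unique minimal geodesic, and this geodesic lies in the set.

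From \eqref{eq:geo} we get $(F\circ\gamma)''(0)=2\sum_i\theta_i^2\big(f(w^i)-f(u^i)\big)$. Hence the smallest eigenvalue of the Riemannian Hessian of $F$ at $V$ is $2\delta(V)$; compare \cite[Appendix~A]{AV}. Define
\[
\cD:=\{V\in\GR_k:\delta(V)\ge0\},\qquad\cU:=\{V\in\GR_k:\delta(V)>0\},\qquad E:=\spa\{v^1,\dots,v^k\}.
\]

\begin{theorem}\label{th:gr}
If $A$ is nonscalar, then the following statements hold:
\begin{itemize}
\item[(i)] If $\lambda_k=\lambda_{k+1}$, then $\cD$ has empty interior;
\item[(ii)] If $\lambda_k<\lambda_{k+1}$, then $\cU$ is a geodesically convex neighbourhood of $E$, the function $\delta$ is concave along the minimal geodesics in $\cU$, and $\cU=\inte(\cD)$.
\end{itemize}
Consequently, $F$ is geodesically convex on some nonempty open geodesically convex set if and only if $\lambda_k<\lambda_{k+1}$, and then $\cU$ is the largest such set.
\end{theorem}
\begin{proof}
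For item (i) we may assume that $\lambda_k=\lambda_{k+1}=0$. By \eqref{eq:cf}, $\alpha=\beta=0$ on $\cD$. Suppose that $V\in\inte(\cD)$, and choose $y\in V\cap\SP$ with $f(y)=0$. Every vector close to $y$ lies in a subspace close to $V$, so $f\le0$ in a neighbourhood of $y$ in $\R^n$. Thus $y$ is a local maximizer of $f$ in $\R^n$, and $A\preceq0$. The same argument with $V^\perp$ gives $A\succeq0$. Hence $A=0$, a contradiction.

For item (ii), note that $\cU$ is open and $\delta(E)=\lambda_{k+1}-\lambda_k>0$. Let $V\in\cD$, and join $E$ to $V$ by a curve \eqref{eq:geo} whose $\theta_i$ are the principal angles. If $\theta_i>0$, then $u^i\in E$ and $w^i\in E^\perp$ satisfy $\lng Au^i,w^i\rng=0$ and $f(w^i)>f(u^i)$. Since $u^i(1)\in V$ and $w^i\cos\theta_i-u^i\sin\theta_i\in V^\perp$, identity \eqref{eq:rot} gives
\[
\delta(V)\le\big(f(w^i)-f(u^i)\big)\cos2\theta_i.
\]
Hence $\Theta(E,V)\le\pi/4$, with strict inequality if $V\in\cU$.

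Now take $V\in\cU$ and $W\in\cD$. By the triangle inequality $\Theta(V,W)<\pi/2$, so the minimal geodesic $\gamma:[0,1]\to\GR_k$ from $V$ to $W$ is unique. Write it as in \eqref{eq:geo}. For $0\le t-s<t+s\le1$, define $T:\gamma(t)\to\gamma(t)^\perp$ by
\[
Tu^i(t):=\tan(s\theta_i)\big(w^i\cos(t\theta_i)-u^i\sin(t\theta_i)\big).
\]
Then $\|T\|<1$, because $s\theta_i<\pi/4$. Furthermore, $u^i(t\pm s)=\cos(s\theta_i)\big(u^i(t)\pm Tu^i(t)\big)$, so $\gamma(t\pm s)=\{y\pm Ty:y\in\gamma(t)\}$. By Lemma~\ref{le:mid},
\begin{equation}\label{eq:conc}
2\delta(\gamma(t))\ge\delta(\gamma(t-s))+\delta(\gamma(t+s))
\end{equation}
whenever both terms on the right are nonnegative. By induction, $\delta\circ\gamma\ge0$ at the dyadic points of $[0,1]$, and by continuity on all of $[0,1]$. Thus \eqref{eq:conc} holds without restriction, and the continuous function $\delta\circ\gamma$ is concave. In particular, $\gamma(t)\in\cU$ for $t\in[0,1)$. Taking $W\in\cU$ proves the first two assertions of item (ii).

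Finally, let $W\in\inte(\cD)$ with $W\ne E$. The minimal geodesic from $E$ to $W$ can be prolonged slightly to a point $W'\in\cD$, with all angles still less than $\pi/2$. Applying the previous paragraph to $E$ and $W'$ gives $W\in\cU$. The last assertion of the theorem follows, because $F$ is geodesically convex on an open geodesically convex set exactly when that set lies in $\cD$.
\end{proof}

Corollary~\ref{co:radius} gives the largest $\Theta$-ball around $E$ inside $\cD$ for $k=1$. Applied to $-A$ and the orthogonal complements, it does so for $k=n-1$. The remaining cases are simpler, and follow by sharpening the estimate in \cite[Appendix~A]{AV}.

\begin{proposition}\label{pr:ball}
Let $2\le k\le n-2$, $\lambda_k<\lambda_{k+1}$ and $\theta\in(0,\pi/2)$. The ball $\{V\in\GR_k:\Theta(E,V)\le\theta\}$ is contained in $\cD$ if and only if
\[
\tan^2\theta\le\frac{\lambda_{k+1}-\lambda_k}{\lambda_n-\lambda_1}.
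\]
\end{proposition}
\begin{proof}
Let $V$ belong to the ball, $y\in V\cap\SP$ and $x\in V^\perp\cap\SP$. Then $\|\Pi_{E^\perp}y\|\le\sin\theta$ and $\|\Pi_Ex\|\le\sin\theta$. Hence,
\[
\alpha(V)\le\lambda_k\cos^2\theta+\lambda_n\sin^2\theta,\qquad\beta(V)\ge\lambda_{k+1}\cos^2\theta+\lambda_1\sin^2\theta.
\]
The indices $1,k,k+1,n$ are distinct. Both bounds are therefore attained by the subspace obtained from $E$ by rotating $v^k$ towards $v^n$, and $v^1$ towards $v^{k+1}$, through the angle $\theta$. So the minimum of $\delta$ on the ball is $(\lambda_{k+1}-\lambda_k)\cos^2\theta-(\lambda_n-\lambda_1)\sin^2\theta$.
\end{proof}

\begin{remark}
Applied to $\lambda_nI-A$, the sufficient condition of \cite[Appendix~A]{AV} is $\sin^2\theta\le(\lambda_{k+1}-\lambda_k)/(2\lambda_n-\lambda_1-\lambda_k)$. The radius in Proposition~\ref{pr:ball} is strictly larger unless $\lambda_{k+1}=\lambda_n$. Theorem~\ref{th:gr} also shows that, for every $m>0$, the set where all eigenvalues of the Hessian of $F$ are at least $m$ is geodesically convex. For $A=I-\Pi_E$ we have $\delta(V)=\cos(2\Theta(E,V))$, and this special case is the convexity of the $\Theta$-balls of radius less than $\pi/4$, stated by Ahn and Suarez \cite[Lemma~2]{AS}.
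\end{remark}

\section{Final remarks}\label{sec:fin}

Theorem~\ref{th:main} characterizes the spherically convex homogeneous quadratic functions on every proper cone, and the two theorems of \cite{FN} are instances of items (i) and (iii) of Theorem~\ref{th:cones}. Two questions are left open. The first is the non-homogeneous problem of \cite{BN} outside the range of Theorem~\ref{th:nonhom}, where Remark~\ref{re:fail} shows that a test at the generators is not enough. The second is whether the one-parameter family in Theorem~\ref{th:circ} can be replaced by finitely many linear matrix inequalities in $A$ and auxiliary variables.

\end{document}
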